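# Perpetual Voting: The Price of Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** A perpetual voting rule makes a sequence of approval-based decisions without knowing future preferences. It is *consistent* if two electorates that reach the same decisions separately also reach them together. All basic weighted approval methods have this property. We determine how proportional a deterministic, anonymous, neutral and consistent rule can be when the number of alternatives is unrestricted. Let the quota of a group be its share of the electorate times the number of rounds in which it agrees, and let $1\le\tau_1\le\tau_2\le\dots$ be thresholds. First, we show that some such rule represents every group of quota at least $\tau_\ell$ in $\ell$ rounds, for all $\ell$ and all electorates, if and only if $\sum_\ell 1/\tau_\ell\le 1$. Hence no such rule approximates proportional justified representation within a constant factor. Second, we show that the best factor for $n$ voters is $(1+o(1))\ln n$, and that Perpetual PAV attains it. For groups that agree in every round, exact proportionality remains impossible, but a simple consistent rule approaches it for large quotas.

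## 1 Introduction

When the same people decide many questions over time, fairness requires some bookkeeping. The simplest kind gives each voter a weight that reflects her own past wins and losses. Every voter can then check her weight herself. Moreover, if two departments would separately make the same decisions, they also make them in a joint meeting. This last property, *consistency*, is the axiom behind the classical characterizations of scoring rules [17, 18].

Lackner [10] introduced *perpetual voting* to study such long-term decisions. Lackner and Maly [11] asked how simple a fair perpetual rule can be, and which forms of proportionality it can offer. They introduced *basic weighted approval methods* (basic WAMs), in which a weight is updated from its previous value and the voter's latest win or loss. They characterized Perpetual PAV among the methods that only count wins, and observed that this characterization fails for basic WAMs. The larger class is hard to analyze, because a single weight can encode the exact times of all past wins.

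A standard notion of proportionality in this setting is *proportional justified representation* (PJR) [4]. Suppose a group forms a fraction $p$ of the electorate and agrees in $a$ rounds. Then PJR asks that it be represented in $\lfloor pa\rfloor$ rounds. Chandak, Goel and Peters [5] showed that Perpetual Phragmén satisfies PJR. So does Proportional Approval Voting (PAV), which is consistent but needs all preferences in advance.

We ask how much proportionality remains if a rule has to be both online and consistent. We consider deterministic, anonymous and neutral rules, and we do not bound the number of alternatives.

First, we characterize the attainable guarantees. Suppose that a quota $pa\ge\tau_\ell$ is to secure representation in $\ell$ rounds, in every electorate. A consistent rule can promise this if and only if
$$\sum_{\ell\ge1}\frac1{\tau_\ell}\le 1$$
(Theorem 3). PJR is the case $\tau_\ell=\ell$, so it cannot be approximated within any constant factor. Whenever the inequality holds, a rule that only counts wins suffices.

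Second, we fix the number $n$ of voters. The best approximation factor is then $(1+o(1))\ln n$, and Perpetual PAV attains it (Theorem 4). Thus no consistent use of the history improves on harmonic weights, even in the leading constant.

Finally, we examine the two natural ways around these bounds. If only groups that agree in all rounds are protected, exact PJR is still impossible (Theorem 7), but a basic WAM comes close for large quotas (Proposition 8). If consistency is dropped, a WAM that uses one public number per round replaces the logarithmic factor by an additive logarithmic term and a factor close to 1 (Proposition 9).

#### Related work

Justified representation and its variants originate in multiwinner voting [1, 16] and were adapted to perpetual voting in [4, 5]. Other proportionality axioms for perpetual rules are studied in [12]. Aziz et al. [1] showed that a sequential Thiele method with a positive second weight fails justified representation, and Perpetual PAV is known to fail PJR [5]. These results concern weights that only count wins. No online rule satisfies extended justified representation exactly [7], and Banerjee et al. [2] prove logarithmic lower bounds for a more demanding notion of proportional fairness. Our bounds concern an axiom that online rules *can* satisfy.

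The passage from consistency to weights follows ideas of Smith [17], Young [18] and Myerson [14]. Lackner and Skowron [13] used consistency to characterize committee rules. Our round-by-round axiom is closest to the one of Dong and Lederer [6] for sequential committee rules. In their setting ballots never change, so the timing of wins plays no role. Consistent committee rules cannot satisfy laminar proportionality [19], and neither can welfarist ones [15]. However, both classes contain PAV and are therefore compatible with PJR.

## 2 The Perpetual Voting Setting

We use the formalism of [10, 11] and write $[k]=\{1,\dots,k\}$. Let $N$ be a set of $n$ voters. In round $t$ there is a finite set $C_t$ of alternatives, and each voter $v$ approves a non-empty set $A_t(v)\subseteq C_t$. A *$k$-decision sequence* consists of $k$ such rounds. A *history* additionally records the choice $w_t\in C_t$ made in each round.

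A *perpetual voting rule* $\mathcal R$ maps a history and the ballots of the current round to a non-empty set of *tied winners*. The choice is the first tied winner in a fixed order of $C_t$. Voter $v$ is *satisfied* in round $t$ if $w_t\in A_t(v)$. Her *win set* is the set of past rounds in which she was satisfied, and $\mathit{sat}(v)$ is its size. For a non-empty group $S\subseteq N$, let $\mathit{sat}(S)$ be the number of rounds in which some member of $S$ is satisfied.

#### Weighted Approval Methods

A WAM computes a weight $\alpha_t(v)\ge0$ for each voter from the history, starting with $\alpha_1(v)=1$. The *score* of an alternative is the total weight of the voters approving it. The tied winners are the alternatives of maximum score.

A WAM is *basic* if there are functions with $g(x)\le x\le f(x)$ such that a weight $x$ becomes $g(x)$ after a win and $f(x)$ after a loss. We call a WAM *win-based* if $\alpha_t(v)$ is a non-increasing function of the number of past wins of $v$. Two examples are the following.

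**Perpetual PAV.** A voter with $j$ wins has weight $1/(j+1)$.

**Perpetual Reset.** This is the basic WAM with $f(x)=x+1$ and $g(x)=1$.

#### Justified Representation

A group $S$ *agrees* in round $t$ if $\bigcap_{v\in S}A_t(v)\neq\emptyset$. If $S$ agrees in exactly $a$ rounds, its *quota* is $\mathit{qu}(S)=a|S|/n$.

**Definition 1.** A *threshold sequence* is a sequence $1\le\tau_1\le\tau_2\le\dots\le\infty$. A rule satisfies *$\tau$-PJR* if, for all decision sequences, groups $S$ and integers $\ell\ge1$,
$$\mathit{qu}(S)\ge\tau_\ell\quad\text{implies}\quad \mathit{sat}(S)\ge\ell .$$
It satisfies *$\tau$-EJR* if the same premise implies $\mathit{sat}(v)\ge\ell$ for some $v\in S$.

Clearly, $\tau$-EJR implies $\tau$-PJR. For $\tau_\ell=\ell$ we obtain PJR and extended justified representation (EJR). For $\tau_\ell=\gamma\ell$ we speak of an *approximation with factor $\gamma$*. Justified representation (JR) is the case $\tau=(1,\infty,\infty,\dots)$. We set $1/\infty=0$.

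## 3 Consistent Rules

A history is *possible* if each of its choices was a tied winner in its round. An *election* $E$ is a possible history together with a current round, and $\mathcal R(E)$ is its set of tied winners. Our axioms only concern elections, so they say nothing about histories that the rule cannot produce.

**Definition 2 (Symmetry).** A rule is *anonymous* if renaming voters does not change the tied winners. It is *neutral* if

- permuting the alternatives of the current round permutes the tied winners accordingly, and
- permuting the alternatives of a past round, in its ballots and its recorded choice, leaves the tied winners unchanged.

A rule with both properties is *symmetric*.

**Definition 3 (Consistency).** Let $E$ and $E'$ be elections with disjoint sets of voters, the same sets of alternatives and the same past choices. Let $E+E'$ be their union. A rule is *consistent* if, for all such elections,
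$$\mathcal R(E)\cap\mathcal R(E')\ne\emptyset\quad\text{implies}\quad\mathcal R(E+E')=\mathcal R(E)\cap\mathcal R(E').$$

By induction on the rounds, the renamed and merged histories in these definitions are again possible.

Basic and win-based WAMs are symmetric. They are also consistent, since merging preserves weights and adds scores (cf. [11, Appendix A]). We need a converse on a restricted class of instances.

Call a decision sequence *standard* if $N=[n]$, every round has the alternatives $C=\{c_0,c_1,\dots,c_n\}$, and every ballot is a singleton. Here $c_0$ is first in the tie-breaking order.

**Definition 4 (Locality).** A rule is *local for $n$ voters* if there are functions $\varphi_t\colon 2^{[t-1]}\to\mathbb R$ with the following property. If $c_0$ was chosen in the first $t-1$ rounds of a standard sequence, then the tied winners of round $t$ are the alternatives of maximum score, where a voter with win set $P$ has weight $\varphi_t(P)$.

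**Proposition 1.** *Every symmetric and consistent rule is local for $n$ voters, for every $n$.*

The proof is in Appendix A. It needs no continuity or monotonicity axiom. In return, the weights may be negative and may depend on $n$. For an arbitrary set $P$ of rounds we write
$$\varphi_t(P)=\varphi_t(P\cap[t-1]),\qquad\text{and we let}\qquad \omega_t=\max\{\varphi_t(\emptyset),0\}.$$

The next lemma lets us prescribe who is satisfied in a round, up to one voter.

**Lemma 2.** *Consider a local rule and a round of a standard sequence in which $c_0$ has always been chosen so far. Let $S$ be a group whose members have the same win set. Let $W$ be a set of voters with non-negative weights that contains $S$ or is disjoint from it, with $S\cup W\neq N$. Pick a voter of maximum weight outside $S\cup W$, the* leader.

*Let all voters in $W$ approve $c_0$. Let the leader approve $c_0$ if her weight is non-negative. Let every other voter $v\notin S$ approve $c_v$. Then $c_0$ is chosen in each of the following cases:*

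*(a) $S\subseteq W$;*

*(b) all members of $S$ approve $c_u$ for one $u\in S$, and the total weight of $W$ is at least that of $S$;*

*(c) each $v\in S$ approves $c_v$, and some voter outside $S\cup W$ has the same win set as the members of $S$.*

*Proof.* The score of $c_0$ is at least $0$, at least the weight of the leader, and at least the total weight of $W$. Any other alternative has no supporter, or one supporter who is no heavier than the leader, or, in case (b), exactly the supporters $S$. Ties are broken in favour of $c_0$. ∎

## 4 The Limits of Proportionality

Our first main result describes all guarantees that hold regardless of the number of voters. Its condition has the form of Kraft's inequality for prefix codes.

**Theorem 3.** *For every threshold sequence $\tau$, the following are equivalent.*

*(i) Some symmetric and consistent rule satisfies $\tau$-PJR.*

*(ii) Some win-based WAM satisfies $\tau$-EJR.*

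*(iii) $\sum_{\ell\ge1}1/\tau_\ell\le1$.*

For example, $\tau_\ell=\ell(\ell+1)$ is attainable. So is $\tau_\ell=c\,\ell\ln^2(\ell+1)$ for a suitable constant $c$, whereas $\tau_\ell=c\,\ell\ln(\ell+1)$ is unattainable for every $c$.

JR alone exhausts the inequality. It is satisfied by the WAM that ignores all previously satisfied voters [3]. By Theorem 3, a symmetric and consistent rule with JR cannot promise a second round of representation for *any* finite quota.

Our second main result fixes the size of the electorate.

**Theorem 4.**

*(i) For $n$ voters and any number of rounds, Perpetual PAV approximates EJR with factor $2+\ln n+\ln(2+\ln n)$.*

*(ii) Fix $\delta\in(0,1)$ and $d\ge0$. Let $n$ be sufficiently large and $0\le b\le(\ln n)^d$. Then no symmetric and consistent rule satisfies $\tau$-PJR on all sequences with $n$ voters, where $\tau_\ell=(1-\delta)(\ell+b)\ln n$.*

With $b=0$, the best factor among symmetric and consistent rules is $(1+o(1))\ln n$, for both PJR and EJR. Larger values of $b$ show that a polylogarithmic additive error does not help.

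### 4.1 Guarantees of Win-Based Methods

Both positive results charge the rounds in which a group agrees to the weights of the voters who win them. For JR, this argument appears in [3].

*Proof of Theorem 3, (iii) ⇒ (ii) ⇒ (i).* The second implication is immediate. For the first, we may assume $\tau_1<\infty$. Give weight $1/\tau_{j+1}$ to a voter with $j$ wins. Up to scaling, this is a win-based WAM.

Suppose $S$ agrees in $a$ rounds, $\tau_\ell<\infty$, and every member of $S$ has fewer than $\ell$ wins. In each of these $a$ rounds the winning score is at least $|S|/\tau_\ell$. A voter $v$ contributes $\sum_{j\le\mathit{sat}(v)}1/\tau_j\le1$ to the sum of all winning scores, and a member of $S$ contributes strictly less than $1$. Hence $a|S|/\tau_\ell<n$, that is, $\mathit{qu}(S)<\tau_\ell$. ∎

*Proof of Theorem 4 (i).* Let $K=2+\ln n$ and $\gamma=K+\ln K$. Suppose $S$ agrees in $a$ rounds, every member has fewer than $\ell$ wins, and $x=\mathit{qu}(S)/\ell\ge\gamma$. Put $y=\ell/|S|$, so that $a=nxy\ge y$.

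In each of the $a$ rounds the winning score is at least $1/y$. Thus the numbers $\min\{1,y\,\alpha_t(v)\}$ of the satisfied voters sum to at least $1$. When a voter wins one of these rounds for the $i$-th time, her weight is at most $1/i$. Therefore
$$a\le n\sum_{i=1}^a\min\{1,y/i\}\le n\int_0^a\min\{1,y/z\}\,dz=ny\bigl(1+\ln(a/y)\bigr).$$
This gives $x-\ln x\le 1+\ln n$. But $x-\ln x$ is increasing for $x\geq1$, and $\gamma\le2K$ yields $\gamma-\ln\gamma\ge K-\ln2>1+\ln n$, a contradiction. ∎

### 4.2 A Lower Bound for All Local Rules

Both negative results follow from one finite statement. It groups the satisfaction levels into $L$ *stages*.

**Proposition 5.** *Let $\tau$ be a threshold sequence and $0<\varepsilon\le1/6$. Let $0=\ell_0<\ell_1<\dots<\ell_L$ be integers with $\ell_1=1$ such that all $\sigma_i=\tau_{\ell_i}$ are finite and*
$$\kappa=\sum_{i=1}^L\frac{\ell_i-\ell_{i-1}}{\sigma_i}\ge1+6\varepsilon .$$
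*Put*
$$a=\Bigl\lceil\frac{8\sigma_L}{\varepsilon}\Bigr\rceil,\qquad Q=\Bigl\lceil\frac{4L}{\varepsilon}\Bigr\rceil,\qquad G=\Bigl\lceil\frac{\ln(2\tau_1)}{\varepsilon}\Bigr\rceil,\qquad k=2aQ^G .$$
*If $n\ge10k/\varepsilon$, then every rule that is local for $n$ voters violates $\tau$-PJR on some standard $k$-decision sequence.*

We know nothing about how the weights depend on the timing of wins, so we search for a bad win set. Suppose some win set has low weight in many rounds. We give it to a group and try to outvote the group in these rounds. If this fails, many of the opposing voters must have had even lower weights, relative to their stage. One of them supplies the next win set. Eventually the weight is so low that voters without any wins can outvote the group.

For the proof, fix the parameters above and assume that a local rule satisfies $\tau$-PJR on all standard $k$-decision sequences.

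A *record* is a triple $(P,r,Z)$, where $P,Z\subseteq[k]$ are disjoint, $r\in[L]$, $|P|<\ell_r$, and $\varphi_t(P)\ge0$ for all $t\in P$. For $\beta>0$, the record is *$\beta$-weak* if
$$\varphi_t(P)\le\frac{\beta}{\sigma_r}\,\omega_t\qquad\text{for all }t\in Z.$$

**Lemma 6.** *Let $(P,r,Z)$ be $\beta$-weak with $|Z|\ge2a$. Let $L'\in[L]$ and $u_1,\dots,u_{L'}\in[\beta/(2\sigma_L),\,2\beta]$ satisfy*
$$U=\sum_{i=1}^{L'}(\ell_i-\ell_{i-1})u_i\ge(1+4\varepsilon)\beta .$$
*Then there is a record $(P',i,Z')$ with $i\le L'$ and $|Z'|\ge|Z|/Q$ such that $\omega_t>0$ and $\varphi_t(P')<u_i\omega_t$ for all $t\in Z'$.*

*Proof.* Split the voters into a group $S$ of size $s=\lceil\sigma_rn/a\rceil$, a set of $k$ *twins*, and the remaining *opponents*. Put $\theta=s\beta/\sigma_r$. Then
$$s\le\varepsilon n/8+1\qquad\text{and}\qquad\theta\le\beta(n/a+1).\tag{1}$$

We build a standard sequence round by round, using Lemma 2. A voter is *retired* after she has been a leader. An opponent is *active* if she is not retired and has fewer than $\ell_{L'}$ wins. An active opponent with $j$ wins is in *stage* $i$ if $\ell_{i-1}\le j<\ell_i$, and then her *value* is $u_i$. She is *heavy* in round $t$ if her weight is at least $u_i\omega_t$, and *light* otherwise.

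Round $t$ is played as follows.

1. If $t\in P$, let $W$ consist of $S$ and the unretired twins, and use case (a).
2. If $t\in Z$ and $\omega_t=0$, let $W=\emptyset$ and use case (b).
3. If $t\in Z$, $\omega_t>0$, and the heavy opponents have total value at least $\theta$, let $W$ be an inclusion-minimal set of them with total value at least $\theta$. Use case (b).
4. Otherwise let $W=\emptyset$ and use case (c).

We check by induction that Lemma 2 applies and that, before round $t$, all members of $S$ and all unretired twins have win set $P\cap[t-1]$. In rounds of type 1 their weights are non-negative, by the definition of a record. In rounds of types 2 and 3 the total weight of $S$ is at most $\theta\omega_t$, and that of $W$ is at least $\theta\omega_t$. In rounds of type 4 an unretired twin exists, as fewer than $k$ voters have retired.

Call the rounds of types 2 and 3 *blocked*, and the other rounds of $Z$ *missed*. The group $S$ agrees in every blocked round, and $\mathit{sat}(S)=|P|<\ell_r$. If $a$ rounds were blocked, we would have $\mathit{qu}(S)\ge as/n\ge\sigma_r$, contrary to $\tau$-PJR. So fewer than $a$ rounds are blocked, and at least $|Z|/2$ are missed.

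*Many opponents stay active.* In each round of type 3, charge every member of $W$ her value. By minimality, the charges of one round sum to less than $\theta+2\beta$. By (1), all charges together are at most $\beta(n+3a)$. An unretired opponent who is no longer active has been charged exactly $U$. The number of such opponents is therefore at most
$$\frac{n+3a}{1+4\varepsilon}\le(1-2\varepsilon)n+3a .$$
There are $k$ twins and at most $k$ retired voters. Using (1) and $2a\le k\le\varepsilon n/10$, the number of active opponents is always at least
$$2\varepsilon n-s-2k-3a\ \ge\ 2\varepsilon n-\varepsilon n/8-4k\ \ge\ \varepsilon n .$$

*Many opponents are light in a missed round.* In such a round, $\omega_t>0$ and the heavy opponents have total value less than $\theta$. Each has value at least $\beta/(2\sigma_L)$. By (1), their number is at most
$$2\sigma_L(n/a+1)\le\varepsilon n/4+a\le\varepsilon n/2 .$$
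Thus at least $\varepsilon n/2$ active opponents are light.

*The new record.* There are at least $\varepsilon n|Z|/4$ pairs of a missed round and an opponent who is active and light in it. Hence there are an opponent $v$, a stage $i\le L'$ and a set $Z'$ of at least $\varepsilon|Z|/(4L)\ge|Z|/Q$ missed rounds in which $v$ is active, light and in stage $i$.

Let $P'$ be the win set of $v$ before the last round of $Z'$. Then $|P'|<\ell_i$. Since $v$ is not retired at that point, she obtained all these wins as a heavy member of $W$ in rounds of type 3. So $P'$ is disjoint from $Z'$, and $\varphi_t(P')\ge0$ for $t\in P'$. In each round $t\in Z'$ her weight is $\varphi_t(P')$, which is less than $u_i\omega_t$ because she is light. ∎

*Proof of Proposition 5.* The record $(\emptyset,1,[k])$ is $\tau_1$-weak. Given a $\beta$-weak record with $|Z|\ge2a$, apply Lemma 6 with $L'=L$ and $u_i=(1-\varepsilon)\beta/\sigma_i$. These values lie in the required interval, and
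$$U=(1-\varepsilon)\kappa\beta\ge(1-\varepsilon)(1+6\varepsilon)\beta\ge(1+4\varepsilon)\beta .$$
We obtain a $(1-\varepsilon)\beta$-weak record, and $Z$ shrinks by a factor of at most $Q$. After $G$ steps we have a $\beta$-weak record with $\beta=(1-\varepsilon)^G\tau_1\le1/2$ and $|Z|\ge k/Q^G=2a$.

Apply the lemma once more, with $L'=1$ and $u_1=2\beta\le1$. The resulting record has $|P'|<\ell_1=1$, so $P'=\emptyset$. For any $t\in Z'$ we get $\omega_t>0$ and $\varphi_t(\emptyset)<\omega_t$. This contradicts the definition of $\omega_t$. ∎

It remains to choose the stages.

*Proof of Theorem 3, (i) ⇒ (iii).* If (iii) fails, there are $L$ and $\varepsilon\in(0,1/6]$ with $\tau_L<\infty$ and $\sum_{\ell\le L}1/\tau_\ell\ge1+6\varepsilon$. Take $\ell_i=i$ and apply Propositions 1 and 5 with $n$ large enough. ∎

*Proof of Theorem 4 (ii).* Let $\varepsilon=\delta/10$. Set $\ell_1=1$ and $\ell_{i+1}=\lceil(1+\varepsilon)\ell_i\rceil$, and stop at the first $\ell_L\ge n^{1-\varepsilon}$. For $\ell_{i-1}<\ell\le\ell_i$ we have $\ell_i\le(1+\varepsilon)\ell$, and so $\sigma_i\le(1+\varepsilon)\tau_\ell$. Hence
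$$\kappa\ge\frac1{1+\varepsilon}\sum_{\ell\le\ell_L}\frac1{\tau_\ell}\ge\frac{(1-\varepsilon)\ln n-\ln(b+1)}{(1+\varepsilon)(1-10\varepsilon)\ln n}.$$
We have $\ln(b+1)=o(\ln n)$ and $(1+6\varepsilon)(1+\varepsilon)(1-10\varepsilon)<1-3\varepsilon$. Thus $\kappa\ge1+6\varepsilon$ for large $n$.

With constants depending on $\delta$ and $d$, we have $L,Q=O(\ln n)$, $G=O(\ln\ln n)$ and $a=O(n^{1-\varepsilon}\ln n)$. It follows that
$$k=2aQ^G\le n^{1-\varepsilon}\exp\bigl(O((\ln\ln n)^2)\bigr)=o(n).$$
So $n\ge10k/\varepsilon$ for large $n$, and Propositions 1 and 5 apply. ∎

Proposition 5 uses only locality, and all sequences in its proof have the same length. The lower bounds therefore also hold for weights that are an arbitrary function of the voter's win set, the round, the number of voters, and a total number of rounds announced in advance.

## 5 Relaxing the Requirements

We now weaken first proportionality and then consistency. The proofs for this section are in Appendix B.

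### 5.1 Groups That Always Agree

*Weak PJR* [5] requires PJR only for groups that agree in every round. Its exact form is still out of reach.

**Theorem 7.** *No symmetric and consistent rule satisfies weak PJR.*

However, the logarithmic loss disappears. Fix $\varepsilon\in(0,1)$ and consider a variant of Perpetual Reset that forgets gradually, in the spirit of proportional-fair scheduling [9].

**Partial Reset.** This is the basic WAM with $f(x)=x+\varepsilon$ and $g(x)=(1-\varepsilon)x+\varepsilon$.

**Proposition 8.** *Under Partial Reset, the members of a group $S$ that agrees in every round have average satisfaction at least $(1-\varepsilon)^2\mathit{qu}(S)-2/\varepsilon$.*

In the terminology of [11], Partial Reset has a perpetual proportionality degree of $(1-\varepsilon)^2\ell-2/\varepsilon$. For small $\varepsilon$ and large $\ell$, this exceeds the degree $(\ell-1)/2$ shown there for Perpetual Phragmén.

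### 5.2 Weights That Depend on Other Voters

Lackner and Maly [11] showed that Perpetual Phragmén is not a WAM. One might therefore suspect that the logarithmic factor is caused by weighted voting as such. For large quotas it is not. The next rule keeps the total weight constant, like Perpetual Consensus [10]. Its update resembles the share updates of Herbster and Warmuth [8].

**Perpetual Redistribution.** Let $M_t$ be the winning score in round $t$. The weight of every satisfied voter is multiplied by $1-\varepsilon$. Then $\varepsilon M_t/n$ is added to every weight.

**Proposition 9.** *Under Perpetual Redistribution, the members of every group $S$ have average satisfaction at least $(1-\varepsilon)^2\mathit{qu}(S)-(\ln n)/\varepsilon$.*

For $n$ voters, this gives $\tau$-EJR with $\tau_\ell=(\ell+(\ln n)/\varepsilon)/(1-\varepsilon)^2$. By Theorem 4 (ii), no symmetric and consistent rule achieves this for large $n$. Table 1 summarizes the results.

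| Rule | Online | Consistent | Guarantee |
|---|:-:|:-:|---|
| Win-based, weights $1/\tau_{j+1}$ | ✓ | ✓ | $\tau$-EJR if $\sum_\ell1/\tau_\ell\le1$ |
| Perpetual PAV | ✓ | ✓ | EJR with factor $(1+o(1))\ln n$ |
| Partial Reset | ✓ | ✓ | average $(1-\varepsilon)^2\mathit{qu}(S)-2/\varepsilon$, if $S$ always agrees |
| Perpetual Redistribution | ✓ | ✗ | average $(1-\varepsilon)^2\mathit{qu}(S)-(\ln n)/\varepsilon$ |
| Perpetual Phragmén [5] | ✓ | ✗ | PJR |
| Offline PAV [5] | ✗ | ✓ | EJR |

*Table 1: Guarantees of selected rules. Among symmetric and consistent online rules, the first row is optimal and the second is asymptotically optimal. For offline PAV, consistency refers to whole choice sequences.*

## 6 Discussion

A deterministic and symmetric rule can have any two of three properties: being online, being consistent, and satisfying PJR. It cannot have all three, and Theorems 3 and 4 quantify the loss. They also answer the question of simplicity from [11] for these guarantees: basic WAMs, however intricate, promise no more than counting wins. A rule that avoids the logarithmic factor has to let a voter's influence depend on how other voters have fared, or give up symmetry or determinism.

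Our lower bounds use large electorates, changing preferences and $n+1$ alternatives per round. They do not apply to a fixed profile, as in multiwinner voting, and the best factor for a bounded number of alternatives remains open. We also leave open the smallest additive loss of a consistent rule for groups that always agree. Finally, we do not know whether some WAM, necessarily outside the class studied here, satisfies PJR exactly.

## A Proof Details from Section 3

*Proof of Proposition 1.* Fix $n$, the set $C$ of $m=n+1$ alternatives, and a round $t$. We consider electorates of any size with singleton ballots over $C$, in which all past choices are $c_0$.

The *type* of a voter is her sequence of past ballots, an element of $C^{t-1}$. A *population* is a non-zero vector counting the voters of each type. Let $\mathcal K$ be the set of populations for which the history is possible. If $\mathcal K$ is empty, there is nothing to prove. By consistency, $\mathcal K$ is closed under addition. Let $B$ be the set of types that occur in $\mathcal K$. Some population in $\mathcal K$ contains all of them.

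By anonymity, an election is described by a tuple $x=(x_c)_{c\in C}$, where $x_c\in\mathbb Z_{\ge0}^B$ counts the voters who now approve $c$ and $\sum_cx_c\in\mathcal K$. For $y\in\mathcal K$, the tuple $\bar y=(y,\dots,y)$ is an election, and $\mathcal R(\bar y)=C$ by neutrality.

*Step 1: extending the rule.* Call $z\in(\mathbb Z^B)^C$ *balanced* if $\sum_cz_c=0$. For balanced $z$, define
$$\mathcal R^*(z)=\mathcal R(z+\bar y),$$
where $y\in\mathcal K$ is large enough that $z+\bar y\ge0$. This tuple is an election, because its population is $my\in\mathcal K$. The definition does not depend on $y$, since consistency gives
$$\mathcal R(z+\bar y)=\mathcal R(z+\bar y+\bar y')=\mathcal R(z+\bar y').$$
The map $\mathcal R^*$ inherits neutrality and consistency, and $\mathcal R^*(0)=C$.

*Step 2: an order on $\mathbb Z^B$.* For $h\in\mathbb Z^B$ and $c\in C$, let $h^c$ be the balanced tuple with entry $(m-1)h$ at $c$ and $-h$ elsewhere. By neutrality, $\mathcal R^*(h^c)$ is $\{c\}$, $C$ or $C\setminus\{c\}$, and which case occurs does not depend on $c$. Call $h$ *positive*, *null* or *negative* accordingly.

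By consistency, a sum of non-negative vectors is null if all summands are null, and positive otherwise. The analogous statement holds for non-positive vectors. Since $h+(-h)$ is null, either $h$ and $-h$ are both null or they have opposite signs. So the relation "$h-h'$ is non-negative" is complete and transitive.

*Step 3: the tied winners are the maximal entries.* Let $x$ be an election with population $y$, and let $x_c$ be maximal among its entries in this relation. As $\sum_dh^d=0$ for every $h$, we have
$$mx-\bar y=\sum_{d\in C}(x_d)^d=\sum_{d\in C}(x_d-x_c)^d .$$
On the summand for $d$, the map $\mathcal R^*$ takes the value $C$ if $x_d$ is maximal and $C\setminus\{d\}$ otherwise. By consistency,
$$\mathcal R(x)=\mathcal R(mx)=\mathcal R^*(mx-\bar y)=\{d: x_d\text{ is maximal}\}.$$

*Step 4: real weights.* Let $F=\{h\in\mathbb Z^B:\|h\|_1\le2n\}$. We claim that some $\phi\in\mathbb R^B$ satisfies $\phi\cdot h>0$ for all positive $h\in F$ and $\phi\cdot h=0$ for all null $h\in F$.

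If not, Motzkin's transposition theorem gives a vanishing rational combination of these vectors in which the coefficients of the positive vectors are non-negative and not all zero. After clearing denominators, this combination is positive by Step 2. But the zero vector is null, a contradiction.

In an election with $n$ voters, all differences $x_c-x_d$ lie in $F$. By Step 3, its tied winners are the alternatives $c$ that maximize $\phi\cdot x_c$.

*Step 5: only win sets matter.* Let $b,b'\in B$ be types with the same win set. Transpose $b_i$ and $b'_i$ in each past round $i$ in which they differ. This renaming fixes $c_0$. By neutrality it preserves $\mathcal K$, the tied winners, and hence the sign of every vector. It maps the difference $e_b-e_{b'}$ of unit vectors to its negative. So this difference is null, and $\phi_b=\phi_{b'}$.

Finally, set $\varphi_t(P)=\phi_b$ for any $b\in B$ with win set $P$, and $\varphi_t(P)=0$ if there is no such type. ∎

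## B Proof Details from Section 5

*Proof of Theorem 7.* Suppose such a rule satisfies weak PJR. Let $n=60000$ and take the weights from Proposition 1. We build sequences of $50$ rounds with cases (a) and (b) of Lemma 2, so that $S$ always agrees. Each sequence has at most $50$ leaders.

A voter outside $S$ is *fresh* if she has no wins. To *use $q$ fresh voters* in round $t$ means to put $q$ of them into $W$ if $\omega_t>0$, and none otherwise. In both cases they contribute weight $q\omega_t$.

First, at most one round $t\le50$ has $\omega_t=0$. Otherwise take $|S|=1200$ and use $1200$ fresh voters in every round. This needs at most $1200+48\cdot1200+50\le n$ voters, and $S$ has quota $1$ but is never satisfied.

Hence there is a set $J\subseteq[6]$ of five rounds $j$ with $\omega_j>0$. Call a round $t\in\{7,\dots,50\}$ *good for $j$* if $\varphi_t(\{j\})\ge\omega_t/4$.

Next, every $j\in J$ has at least five good rounds. Suppose not. Call $t\ne j$ *special* if $t\le6$ or $t$ is good for $j$, so that at most nine rounds are special. Take $|S|=2400$ and proceed as follows.

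- In each round before $j$, use $2400$ fresh voters.
- In round $j$, let $W$ consist of $S$ and one set of $2450$ fresh voters for each later special round.
- In a later special round $t$, let $W$ consist of $2400$ members of its set who have never been leaders. If $\varphi_t(\{j\})<0$, let $W=\emptyset$ instead.
- In each remaining round, use $600$ fresh voters.

In every round except $j$, the weight of $W$ is at least that of $S$. We need at most $2400+9\cdot2450+44\cdot600+50\le n$ voters. So $S$ has quota $2$ and $\mathit{sat}(S)=1$, a contradiction.

We can therefore choose distinct rounds $t_j$, for $j\in J$, such that $t_j$ is good for $j$. Now take $|S|=1200$.

- In each round $j\in J$, use $1250$ fresh voters.
- In round $t_j$, put into $W$ $1200$ of those voters who have never been leaders, and use $900$ fresh voters.
- In each of the other $40$ rounds, use $1200$ fresh voters.

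In every round, $W$ has weight at least $1200\,\omega_t$. We need at most
$$1200+5\cdot1250+5\cdot900+40\cdot1200+50=n$$
voters. So $S$ has quota $1$ and is never satisfied, a contradiction. ∎

In the last two proofs, let $p=|S|/n$ and $\lambda=-\ln(1-\varepsilon)$. Note that $\varepsilon\le\lambda\le\varepsilon/(1-\varepsilon)$. Let $y_t(v)\in\{0,1\}$ indicate whether $v$ is satisfied in round $t$, and let $k$ be the number of rounds.

*Proof of Proposition 8.* All weights are at least $1$, and $\alpha_{t+1}(v)=\alpha_t(v)+\varepsilon-\varepsilon\alpha_t(v)y_t(v)$. Summing over $t$ gives $\sum_t\alpha_t(v)y_t(v)\le k$. So the winning scores sum to at most $nk$. As $S$ always agrees,
$$\frac1{|S|}\sum_{v\in S}\sum_{t=1}^k\alpha_t(v)\le\frac kp .\tag{2}$$

Let $\psi(z)=\max\{0,\,2p-p^2z\}$ and $\Psi(x)=\int_0^x\psi(z)\,dz$. The function $\psi$ is non-increasing, $\psi(z)\le1/z$, and $0\le\Psi\le2$. Raising a weight from $x$ to $x+\varepsilon$ increases $\Psi$ by at least $\varepsilon(2p-p^2(x+\varepsilon))$. Lowering it from there to $(1-\varepsilon)x+\varepsilon$ decreases $\Psi$ by at most
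$$\ln\frac{x+\varepsilon}{(1-\varepsilon)x+\varepsilon}\le\lambda .$$
Summing over all rounds, we obtain
$$\lambda\,\mathit{sat}(v)+2\ge\varepsilon\sum_{t=1}^k\bigl(2p-p^2\alpha_t(v)-p^2\varepsilon\bigr).$$
By (2), the average of the right-hand side over $S$ is at least $\varepsilon(1-\varepsilon)kp=\varepsilon(1-\varepsilon)\mathit{qu}(S)$. Dividing by $\lambda$ proves the claim. ∎

*Proof of Proposition 9.* The weights are positive and always sum to $n$. Since $1-\varepsilon+z\ge(1-\varepsilon)(1+z)$ for $z\ge0$, we have
$$\ln\alpha_{t+1}(v)-\ln\alpha_t(v)\ge-\lambda y_t(v)+\ln\Bigl(1+\frac{\varepsilon M_t}{n\,\alpha_t(v)}\Bigr).$$
The last term is non-negative, and it is convex and decreasing in $\alpha_t(v)$. If $S$ agrees in round $t$, the average weight of its members is at most $M_t/|S|$. By Jensen's inequality, the average of the last term over $S$ is then at least $\ln(1+\varepsilon p)\ge\varepsilon(1-\varepsilon)p$.

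Sum over all rounds and use $\alpha_1(v)=1$ and $\alpha_{k+1}(v)\le n$. This gives
$$\frac{\lambda}{|S|}\sum_{v\in S}\mathit{sat}(v)\ge\varepsilon(1-\varepsilon)\,\mathit{qu}(S)-\ln n .$$
Dividing by $\lambda$ proves the claim. ∎
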